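# The critical temperature of edge-preserving Gibbs fields: evaporation and the Mumford–Shah limit

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine at which temperatures the a posteriori Gibbs distribution of the Geman–Reynolds model restores an image. The model is taken in the Mumford–Shah scaling on a periodic lattice of dimension $d\ge2$, whose side $n$ is a power of two. The grey levels fill an interval. The potential is bounded, concave in the squared difference, quadratic at zero and saturating at least at an inverse square rate. We find a critical inverse temperature $\beta_c=\frac1{2d}\log(n\log n)+\mathrm{const}+o(1)$, with an explicit constant, and a critical window of width $n^{-1}\log n$. On the cold side of the window the field obeys a large deviation principle with the anisotropic Mumford–Shah functional. On the hot side it evaporates into uniform noise. Inside the window the rate function is a two-phase functional, whose minimizers may restore one part of the picture and replace the rest by noise.

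## 1 Introduction. Image restoration at positive temperature.

A Gibbs model of a noisy picture can be used in two ways. One can look for a configuration of minimal energy, or one can average configurations at a fixed temperature. Descombes and Zhizhina [1] implement both by a diffusion dynamics, under the names of the annealing algorithm and the expectation algorithm. They work in the Bayesian setting of [2] and take a bounded potential of Geman–Reynolds type [3], because a quadratic one blurs the edges.

At zero temperature this choice has a well-known justification. Under a suitable scaling, energies with a bounded potential, such as the weak membrane of Blake and Zisserman [4], converge to an anisotropic Mumford–Shah functional [5]; see Chambolle [6]. This says nothing about the expectation algorithm, since a mean can behave quite differently from a minimizer. Lassas and Siltanen [7] showed in dimension one that the mean for the total variation prior loses its edges under refinement. Helin and Lassas [8] compared the two estimates for a one-dimensional hierarchical model, and Markkanen et al. [9] gave numerical evidence of edge preservation for Cauchy priors.

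For a bounded potential the obstacle is entropy. A pixel can leave its neighbors at a bounded price and then take any grey level. In the Mumford–Shah scaling the entropy gained grows with the resolution. We ask how cold the field must be to resist this.

We answer the question for the potentials (2) below, on periodic lattices of dyadic side $n$ in every dimension $d\ge2$, for data which converge weakly in $L^2$. Theorem 1 locates a first order transition at an inverse temperature $\beta_c$. The behavior of the a posteriori field is then decided by the limit $\tau$ of $dn(\beta-\beta_c)/\beta_c$.

- If $\tau=+\infty$, the field concentrates on Mumford–Shah minimizers (theorem 2).
- If $\tau$ is finite, the limit problem has a new unknown: the region in which the picture has turned into noise (theorem 2).
- If $\tau=-\infty$, the a posteriori mean tends to a flat grey picture, whatever the data (theorem 3).

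These results concern the equilibrium distribution, and not the time which an algorithm needs to reach it.

Entropy-driven first order transitions were proved by chessboard estimates by Kotecký and Shlosman [10], and for narrow potential wells by van Enter and Shlosman [11]. We use their method, but we need the exact exponential cost of every macroscopic picture. An edge turns out to cost twice as much as a boundary of the noisy region. This is the analogue of Antonov's rule for the Potts model [12]. Functionals with this structure were obtained by relaxation, in a deterministic setting, by Braides, Chambolle and Solci [13]. Our decomposition of the bond weight follows the mixture representations of [14, 15, 16], and the averaging over two opposite shifts in section 5.2 is Pfister's device [17]. In the lower bound we exchange a region between samples of the two phases. This makes precise knowledge of their free energies unnecessary.

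Section 2 contains the model and the limit functionals. Section 3 introduces auxiliary bond variables and estimates their distribution. The critical temperature is computed in section 4, the large deviations are proved in section 5, and evaporation in section 6. In section 7 we return to the algorithms.

## 2 The model and its limit functionals

Let $d\ge2$, let $n\to\infty$ through the powers of two, and let $\Lambda=(\mathbb Z/n\mathbb Z)^d$. An image is a configuration $X\in[0,1]^\Lambda$. For a nearest neighbor bond $e$ we write $\nabla_eX$ for the difference of $X$ along $e$, and $\varphi_e(X)=\varphi(n(\nabla_eX)^2)$. The energy is $\Phi_1+\Phi_2$, where

$$\Phi_1(X)=\sum_e\varphi_e(X),\qquad \Phi_2(X)=\frac\lambda n\sum_{x\in\Lambda}(X_x-\theta_x)^2,\qquad\lambda\ge0. \tag{1}$$

Throughout the paper we assume that

$$\varphi:[0,\infty)\to[0,1]\ \text{is concave},\quad\varphi(0)=0,\quad\kappa:=\varphi'(0)\in(0,\infty),\quad1-\varphi(r)\le C/r. \tag{2}$$

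The potential of [1] is $\varphi(r)=\kappa r/(1+\kappa r)$, and that of [4] is $\min(\kappa r,1)$.

Functions on $\Lambda$ are identified with step functions on the unit torus $\mathbb T$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb T)$. We assume that the data $\theta=\theta^{(n)}$ converge weakly in $L^2(\mathbb T)$ to a function $g$. This allows pixel noise of the same order as the contrast.

The a priori and a posteriori distributions are

$$P_\beta(dX)=Z_\beta^{-1}e^{-\beta\Phi_1(X)}dX,\qquad \pi_\beta(dX)\propto e^{-\beta\Phi_2(X)}P_\beta(dX).$$

Here $\beta>0$ depends on $n$. We put $s=\beta n^{d-1}$. An image is observed through its local histograms, that is, through the measure

$$L_n(X)=n^{-d}\sum_x\delta_{(x/n,\,X_x)}$$

on $\mathbb T\times[0,1]$. Measures carry the weak topology.

A limit picture consists of a set $S\subset\mathbb T$, a grey level function $u:S\to[0,1]$, and the evaporated region $V=\mathbb T\setminus S$. We encode it by the function $v$ equal to $u$ on $S$ and to $-1$ on $V$. Its histogram $Y_v$ is $dx\,\delta_{u(x)}$ over $S$ and Lebesgue measure over $V$. Its mean $\bar v$ equals $u$ on $S$ and $\frac12$ on $V$.

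Let $\mathcal V$ be the class of such $v\in SBV(\mathbb T)$ for which

$$\mathcal E(v)=\kappa\int_S|\nabla u|^2dx+\int_{J_v}w\,|\nu|_1\,d\mathcal H^{d-1}<\infty. \tag{3}$$

Here $J_v$ is the jump set, $\nu$ is its normal, and $|\nu|_1=\sum_l|\nu_l|$. The weight $w$ equals $\frac12$ at a jump to or from $-1$, and $1$ at a jump between two grey levels. The jumps of the first kind contribute $\frac12\mathrm{Per}(S)$, where $\mathrm{Per}$ is the perimeter with density $|\nu|_1$.

By the slicing theorem [18, Theorem 3.108],

$$\mathcal E(v)=\sum_{l=1}^d\int\Big(\kappa\int|v_y'|^2+\sum_{\text{jumps of }v_y}w\Big)dy, \tag{4}$$

where $v_y$ runs over the restrictions of $v$ to the lines of direction $l$. Conversely, a $BV$ function with values in $[0,1]\cup\{-1\}$ belongs to $\mathcal V$ if almost all these restrictions are piecewise $H^1$ and (4) is finite.

For $\tau\in\mathbb R$ we define

$$F_\tau(v)=\mathcal E(v)+\lambda\int_S(u-g)^2dx+\int_V\Big(\tau+\frac\lambda{12}+\lambda\big(g-\tfrac12\big)^2\Big)dx. \tag{5}$$

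For $\tau=+\infty$ we require $|V|=0$ and drop the last term. Thus $F_\infty$ is the anisotropic Mumford–Shah functional.

## 3 Bond variables and their distribution

Constants $c,C>0$ do not depend on $n$ and $\beta$, but may depend on the parameters chosen below. All estimates are for large $n$, and distances on $\Lambda$ are in the maximum norm. We put $c_0=1/(17d)$.

### 3.1 Three types of bonds

Fix $\eta\in(0,\frac14)$ and choose, in this order:

- a number $r_1>0$ such that $\varphi(r_1)\le\eta$ and $\varphi'\ge\omega_1:=(1-\eta)\kappa$ on $(0,r_1)$, and $a=\min(\frac17,\frac14\omega_1r_1)$;
- an integer $j\ge40$ with $c_0(\eta j-2)\ge2(d+1)$, the integer $k=j^2$, and a power of two $K>8k$ with $(1-8k/K)^d\ge1-\eta$;
- a number $\zeta>0$ with $4dK^d\zeta\le\min(a,1/j)$, and $r_2$ with $\varphi(r_2)=1-\zeta$;
- a number $\omega_2\in(0,\omega_1/2]$ such that $\varphi'\ge\omega_2$ on $(0,r_2)$, and $\omega_3=0$.

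Define

$$f_3(r)=e^{-\beta\max(\varphi(r),1-\zeta)},\qquad h(r)=e^{\beta\omega_2r}\big(e^{-\beta\varphi(r)}-f_3(r)\big),$$

$$f_2(r)=e^{-\beta\omega_2r}h(\max(r,r_1)),\qquad f_1=e^{-\beta\varphi}-f_2-f_3 .$$

The function $h=e^{-\beta(\varphi-\omega_2r)}(1-e^{-\beta(1-\zeta-\varphi)})_+$ is nonincreasing. On $[0,r_1]$ the same holds with $\omega_1$ in place of $\omega_2$, and there $f_1=(e^{-\beta\varphi}-f_3)(1-h(r_1)/h)$. Hence each function $e^{\beta\omega_ir}f_i(r)$ is nonnegative and nonincreasing. Moreover,

$$f_1\le e^{-\beta\omega_1r}\mathbf 1_{r\le r_1},\qquad f_2\le e^{-2a\beta}\mathbf 1_{r<r_2},\qquad f_3\le e^{-\beta(1-\zeta)}. \tag{6}$$

Expanding $\prod_e(f_1+f_2+f_3)$ gives every bond a random type under $P_\beta$. We call the three types *stiff*, *soft* and *broken*. Let $\omega_e\in\{\omega_1,\omega_2,0\}$ be the corresponding number, and put

$$D(\psi)=\sum_e\omega_e(\nabla_e\psi)^2 .$$

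Next write each nonincreasing factor $e^{\beta\omega_ir}f_i(r)$ as the integral of the indicators of its superlevel sets. This adds a level variable to every bond. Let $\xi$ denote the collection of all types and levels. Given $\xi$, the image has the law

$$P^\xi(dX)\propto e^{-\beta nD(X)}\mathbf 1_{\mathcal K_\xi}(X)\,dX, \tag{7}$$

where $\mathcal K_\xi\subset[0,1]^\Lambda$ is convex and invariant under $X\mapsto1-X$.

We shall use two standard facts [19, Chapters 5 and 6]. Let $Q$ be a positive definite quadratic form, and let $\gamma$ be the Gaussian law proportional to $e^{-Q(X-1/2)}$, conditioned on a convex set. First, under $\gamma$ a linear function is sub-Gaussian about its mean, with the variance parameter of the unconditioned law. Second, the quadratic transportation inequality gives, for any two measurable sets,

$$\inf_{X\in\mathcal A,\,X'\in\mathcal B}\sqrt{Q(X-X')}\le\sqrt{-\log\gamma(\mathcal A)}+\sqrt{-\log\gamma(\mathcal B)} . \tag{8}$$

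### 3.2 Chessboard estimates

The following notions depend only on the types.

- A site is *free* if all its bonds are broken. It is *mixed* if it is not free and not all its bonds are stiff.
- A *cluster* is a connected component of the graph of unbroken bonds. The union of the clusters with at least $k$ sites is denoted by $A$.
- A *face* at $x$ is a pair $(x,e)$, where $x\in A$ and $e\ni x$ is a broken bond.
- A site is *singular* if there are at least $j$ faces within distance $3k$ of it. The number of faces at singular sites is denoted by $N$.

Thus $N$ counts interfaces and ignores small isolated defects. The latter are far more numerous than $n^{d-1}$ near the transition.

We need two consequences of the edge-isoperimetric inequalities of [20].

**(I1)** For fixed $m$ and large $n$, a set in $\Lambda$ with between $m$ and $n^d/2$ sites has at least $2d\sqrt m$ boundary bonds.

**(I2)** If a lattice cube is split into two parts of at least $m$ sites each, then at least $\sqrt m$ bonds join the parts.

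**Lemma 1.** *Let $\beta\ge c_0\log n$. An assignment of types with $b$ broken bonds, $b'$ soft bonds and $m$ clusters has probability at most*

$$\exp\{-\beta(1-\zeta)b-2a\beta b'+m\min(d\beta,\tfrac12\log n)+o(\beta)n^d\},$$

*uniformly in the assignment.*

*Proof.* Use (6) and integrate along a spanning tree of each cluster. The unnormalized weight is at most $e^{-\beta(1-\zeta)b-2a\beta b'}(2\sqrt{r_2/n})^{n^d-m}$. On the other hand,

$$Z_\beta\ge e^{-d\beta n^d},\qquad Z_\beta\ge\big(e^{-\kappa d}(n\beta)^{-1/2}\big)^{n^d}. \tag{9}$$

The second bound comes from the images with all values in $[0,(n\beta)^{-1/2}]$. With $p=\min(d\beta,\frac12\log n)$ we thus have $Z_\beta\ge e^{-(p+o(\beta))n^d}$ and $n^{-1/2}\le e^{-p}$. The lemma follows. $\square$

**Lemma 2.** *Let $\beta\ge c_0\log n$. Then:*

*(a) all sites of a given set $W$ are mixed with probability at most $e^{-c\beta|W|}$;*

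*(b) there are at least $i$ faces within distance $3k$ of a given site with probability at most $e^{-(1-2/j)\beta i/2}$;*

*(c) $\mathrm E\exp\{\frac12(1-\eta)^2\beta N\}\le2$.*

*Proof.* Let $b_C$ be the number of pairs $(x,e)$ with $x$ in a cluster $C$ and $e\ni x$ broken. Then $b-dm=\sum_C(\frac12b_C-d)$. At most one cluster has more than $n^d/2$ sites. For the others, (I1) shows that the summand is nonnegative, that it is at least $b_C/7$ if $|C|\ge2$, and that it is at least $\frac12(1-1/j)b_C$ if $|C|\ge k$. Therefore

$$b-dm+2ab'\ \ge\ \max\big\{a\,\#\{\text{mixed sites}\},\ \tfrac12(1-1/j)\,\#\{\text{faces}\}\big\}-d. \tag{10}$$

Condition on the spins and types in two opposite coordinate hyperplanes of sites. The two halves of $\Lambda$ then become independent mirror images in law. So the joint law is reflection positive, and the chessboard estimate [21] applies in the following form. Let $2R$ divide $n$, and cover $\Lambda$ by the blocks $\{0,\dots,R\}^d+Rz$. For a block event invariant under the reflections of the block, define its *norm* as the probability that it occurs in all blocks, raised to the power $(R/n)^d$. Then events in distinct blocks occur together with probability at most the product of their norms.

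Take $R=2$ and the event that the center of the block is mixed. There are $3^{dn^d}$ assignments of types. By lemma 1 and (10), the norm is at most $\exp\{-\beta(a-2^dd\zeta-o(1))\}\le e^{-a\beta/2}$. Applying this to the largest residue class of $W$ modulo 2 gives (a).

Now take $R=K$. Let $N_B$ be the number of faces in a block $B$ at distance at least $k$ from its boundary. It is determined by the types in $B$. In the same way, for $i\ge1$ the norm of $\{N_B\ge i\}$ is at most

$$\exp\{-\beta(\tfrac12(1-1/j)i-dK^d\zeta-o(1))\}\le e^{-(1-2/j)\beta i/2}.$$

This gives (b). Expanding the product over the blocks, we also get

$$\mathrm E\exp\Big\{\tfrac12(1-\eta)\beta\sum_BN_B\mathbf 1_{N_B\ge j}\Big\}\le\Big(1+\sum_{i\ge j}e^{-(\eta-2/j)\beta i/2}\Big)^{n^d}\le(1+2n^{-d-1})^{n^d}\le2 .$$

A face at a singular site is counted in the sum over $B$ whenever it is at distance at least $4k$ from the block boundaries. This is the case for a fraction at least $1-\eta$ of the translates of the grid. Averaging over the translates and using Jensen's inequality gives (c). $\square$

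### 3.3 Free sites

Let $G_x$, $x\in\Lambda$, be measurable functions of $X_x$ and the neighboring spins, with $\sum_x\|G_x\|_\infty^2\le Cn^d$. Put $\bar G_x=\int_0^1G_x\,dX_x$.

**Lemma 3.** *For every $\varepsilon>0$ the event*

$$\Big|\sum_{x\ \mathrm{free}}(G_x-\bar G_x)\Big|>\varepsilon n^d$$

*has probability at most $e^{-cn^d}$ if $\beta\le\log n$, and at most $e^{-c\beta n^d}$ if $\beta>\log n$. If $\beta\le\log n$ and $e\ni x$, then also $\mathrm E[1-\varphi_e;\ x\text{ free}]\le Cn^{-1/8}$.*

*Proof.* Let $\beta\le\log n$, and condition on the spins of one parity. The remaining spins, each taken with the types of its bonds, are independent. Given that $x$ is free, $X_x$ has a density proportional to $\exp\{\beta\sum_{e\ni x}\min(\zeta,1-\varphi_e)\}$.

This function lies between $1$ and $n^{2d\zeta}\le n^{1/8}$. By (2), it equals $1+O(n^{-1/2}\log n)$ when $X_x$ differs from all its neighbors by at least $n^{-1/4}$. So the law of $X_x$ is within $Cn^{-1/8}$ of the uniform law in total variation. Hoeffding's inequality, applied to each parity, gives the first bound. The last assertion follows from $\int_0^1(1-\varphi_e)\,dX_x\le Cn^{-1/2}$.

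Let $\beta>\log n$. We saw in the proof of lemma 2 that $m\le b/d+1$. The exponent in lemma 1 is therefore at most $-\beta b/2+o(\beta)n^d$. Hence any fixed positive density of free sites has probability at most $e^{-c\beta n^d}$. The Cauchy–Schwarz inequality completes the proof. $\square$

### 3.4 Filling the holes

Let $x\in A$ be nonsingular, and let $B$ be the cube of radius $3k$ around it. Take $y\in A$ within distance $2k$ of $x$. The component of $y$ in the unbroken graph of $B$ has at least $k=j^2$ sites, and fewer than $j$ boundary bonds in $B$. By (I2) it misses fewer than $k$ sites of $B$. Hence all such $y$ are joined to $x$ by unbroken paths in $B$. It also follows that every connected component of $\Lambda\setminus A$ adjacent to $x$ has fewer than $k$ sites.

A *hole* is a component of $\Lambda\setminus A$ adjacent to some nonsingular site of $A$. We select one such site for each hole. Let $\hat A$ be the union of $A$ and the holes. A function $\psi$ on $A$ is extended to a function $\hat\psi$ on $\hat A$ by giving each hole the value at its selected site.

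Two kinds of bonds are called *cuts*. A bond leaving $\hat A$ is a cut of weight $\frac12$. A broken bond between two singular sites of $A$ is a cut of weight $1$.

**Lemma 4.** *(a) Every end of a cut which lies in $\hat A$ is a singular site of $A$, and forms a face with that cut. So the total weight of the cuts is at most $N/2$.*

*(b) We have $\sum\hat\psi_x^2\le C\sum\psi_x^2$. The sum of $(\nabla_e\hat\psi)^2$ over the bonds in $\hat A$ which are not cuts is at most $CD(\psi)$, where $D(\psi)$ is computed in $A$.*

*(c) Every site of a hole, and every site outside $A$ which is not free, is within distance $k$ of a mixed site.*

*Proof.* Distinct components of $\Lambda\setminus A$ are not adjacent, so (a) follows from the definition of a hole. For a bond in (b), the difference of $\hat\psi$ is a sum of differences of $\psi$ along an unbroken path of bounded length nearby. Each selected site serves boundedly many hole sites. This proves (b). For (c), note that a site with both a broken and an unbroken bond is mixed. Such a site is adjacent to every hole, and belongs to every cluster of size between $2$ and $k-1$. $\square$

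## 4 The critical temperature

The probability $P_\beta(\Phi_1\le dn^d/2)$ is continuous and strictly increasing in $\beta$. We define $\beta_c=\beta_c(n)$ as the point where it equals $\frac12$. This point does not depend on $\lambda$ or on the data. Put

$$h_d=\int_{[0,1]^d}\log\sum_{l=1}^d(2-2\cos2\pi p_l)\,dp .$$

In particular $h_2=4\mathsf G/\pi$, where $\mathsf G$ is Catalan's constant.

**Theorem 1.** *Under the assumptions of section 2, the point $\beta_c$ exists for large $n$, and*

$$\beta_c=\frac1{2d}\Big(\log\frac{\kappa\,n\log n}{2\pi d}+h_d\Big)+o(1). \tag{11}$$

*Under $P_{\beta_c}$ the law of $\Phi_1/(dn^d)$ converges to $\frac12(\delta_0+\delta_1)$.*

*Proof.* We begin with rough bounds. If $\Phi_1\le dn^d/2$, then at least $dn^d/4$ bonds have $\varphi_e\le\frac23$. They contain a forest of at least $n^d/8$ bonds. So this event has Lebesgue measure at most $2^{dn^d}(C/\sqrt n)^{n^d/8}$. By the first bound in (9), its probability tends to $0$ at $\beta=c_0\log n$. By the second bound in (9), the probability of its complement tends to $0$ at $\beta=\log n$. Thus $\beta_c$ exists and $c_0\log n\le\beta_c\le\log n$.

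Let $\beta\ge c_0\log n$. By lemma 2(a,b), with probability tending to one there are no singular sites and at most $n^{d-c}$ mixed sites. By lemma 4 two cases remain.

- *The gas:* $A=\emptyset$, and all but $Cn^{d-c}$ sites are free.
- *The solid:* $\hat A=\Lambda$, there are no cuts, and all but $Cn^{d-c}$ bonds are stiff.

In the solid, $\Phi_1\le(\eta+o(1))dn^d$. If $\beta\le\log n$, then lemmas 2(a), 3 and 4(c) give, for each bond,

$$\mathrm E[1-\varphi_e;\ A=\emptyset]\le n^{-c}. \tag{12}$$

So at $\beta_c$ each case has probability $\frac12+o(1)$. As $\eta$ is arbitrary, the second assertion follows.

We now compute $Z=Z_{\beta_c}$ in two ways, and write $\beta=\beta_c$. By (12), the event $\Phi_1\ge dn^d-n^{d-c/2}$ has probability at least $\frac13$. Together with (9) this gives

$$Z^{1/n^d}=(1+o(1))\,e^{-d\beta}. \tag{13}$$

The solid also has probability at least $\frac13$. By (6) and the inequality $\|X\|\le1$,

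$$Z\le C\sum_{|W|\le Cn^{d-c}}\ \int_{\mathbb R^\Lambda}\exp\Big\{-\omega_1\beta n\sum_{e\notin W}(\nabla_eX)^2-\|X\|^2\Big\}dX,$$

where $W$ runs over sets of bonds. There are $e^{o(n^d)}$ terms. Restoring one bond of $W$ multiplies the determinant of the quadratic form by at most $1+C\beta n^{d+1}$. The product of the nonzero eigenvalues of the lattice Laplacian is $e^{(h_d+o(1))n^d}$. Consequently

$$Z^{1/n^d}\le(1+o(1))\Big(\frac{\pi e^{-h_d}}{\omega_1\beta n}\Big)^{1/2}.$$

The opposite inequality holds with $\kappa$ in place of $\omega_1$. To see this, use $\varphi(r)\le\kappa r$, and integrate over the images whose average lies in $[\frac14,\frac34]$ and whose deviations from it are at most $\frac14$. The last condition has Gaussian probability $1-o(1)$, since the variances are $O(\log n/(\beta n))$.

Let $\eta\to0$ and compare with (13). We obtain

$$e^{2d\beta_c}=(1+o(1))\,\kappa n\beta_c\,e^{h_d}/\pi, \tag{14}$$

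which implies (11). $\square$

Define

$$\tau_n=dn\,\frac{\beta-\beta_c}{\beta_c},\qquad s_c=\beta_cn^{d-1}.$$

The density of $P_\beta$ with respect to $P_{\beta_c}$ is proportional to $\exp\{-s_c\tau_n\Phi_1/(dn^d)\}$. So theorem 1 gives, for every $\varepsilon>0$,

$$\begin{aligned}P_\beta(\Phi_1\ge2\varepsilon dn^d)&\le3e^{-\varepsilon\tau_ns_c}&&\text{if }\beta\ge\beta_c,\\ P_\beta(\Phi_1\le(1-2\varepsilon)dn^d)&\le3e^{-\varepsilon|\tau_n|s_c}&&\text{if }\beta\le\beta_c.\end{aligned} \tag{15}$$

We shall also need a closer description of the solid.

**Lemma 5.** *Let $\beta\ge\beta_c$. There are $z_n\in[0,1]$, $\varepsilon_n\to0$ and a set of images $\mathcal T_n$ with $P_\beta(\mathcal T_n)\ge n^{-1/2}$ such that the following holds. Each $X\in\mathcal T_n$ satisfies $\Phi_1(X)\le\varepsilon_nn^d$, and has an exceptional set $O\subset\Lambda$ for which*

$$|O|\le\varepsilon_nn^d,\qquad\#\{e\subset O\}\le n^{d-3/5},\qquad|X_x-z_n|\le2n^{-1/4}\quad(x\notin O).$$

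*Proof.* By theorem 1 and monotonicity in $\beta$, the event $\Phi_1\le\varepsilon_nn^d$ has probability at least $\frac12-o(1)$ for a suitable $\varepsilon_n\to0$. Lemma 3 with $G_x=\sum_{e\ni x}(1-\varphi_e)$ shows that its intersection with the gas has vanishing probability. So we may work in the solid. We take $O=\Lambda\setminus A$, which has $o(n^d)$ sites.

By (I1), a hole containing a bond is surrounded by at least $2\sqrt2\,d$ faces. By lemma 2(b) and (11), a given site lies in such a hole with probability at most $e^{-\sqrt2d\beta(1-2/j)}\le n^{-2/3}$. Markov's inequality gives the bound on the bonds in $O$.

Every function $f$ on $\Lambda$ satisfies the resistance bound $(f_x-f_y)^2\le C\log n\sum_e(\nabla_ef)^2$. In the solid, lemma 4(b) therefore gives $(\psi_x-\psi_y)^2\le C\log n\,D(\psi)$ for $x,y\in A$. Under (7) the difference $X_x-X_y$ has mean zero. It is sub-Gaussian with variance parameter $C\log n/(\beta n)$, as one sees by adding a vanishing positive definite term to $D$. Hence $X$ oscillates on $A$ by at most $n^{-1/4}$, with probability tending to one. It remains to choose the most probable $z_n$ in a grid of step $n^{-1/4}$. $\square$

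## 5 Large deviations of the a posteriori field

**Theorem 2.** *Let the assumptions of section 2 hold, and let $\tau_n\to\tau\in(-\infty,+\infty]$. Then $L_n$ satisfies under $\pi_\beta$ the large deviation principle with speed $s=\beta n^{d-1}$ and good rate function*

$$I(Y_v)=F_\tau(v)-\min F_\tau\quad(v\in\mathcal V),\qquad I=+\infty\ \text{ at all other measures}.$$

*That is, $\limsup s^{-1}\log\pi_\beta(L_n\in\mathcal C)\le-\inf_{\mathcal C}I$ for closed $\mathcal C$, and $\liminf s^{-1}\log\pi_\beta(L_n\in\mathcal O)\ge-\inf_{\mathcal O}I$ for open $\mathcal O$.*

The proof of theorem 2 rests on an upper and a lower bound for the a priori distribution. We call a sequence of events *negligible* if $s^{-1}\log P_\beta$ of these events tends to $-\infty$.

### 5.1 The upper bound

**Lemma 6.** *Let $\beta\ge c_0\log n$, and let sets of images $\mathcal A_n$ satisfy $\limsup s^{-1}\log P_\beta(\mathcal A_n)=-R>-\infty$. For each $\eta\in(0,\frac14)$ there are $v\in\mathcal V$ with*

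$$(1-\eta)^2\mathcal E(v)\le R+\eta$$

*and images $X=X^{(n)}\in\mathcal A_n$ such that, along a subsequence,*

$$L_n(X)\to Y_v,\qquad\langle X,\theta\rangle\to\langle\bar v,g\rangle,\qquad|V|\le\lim\frac{\Phi_1(X)}{dn^d}\le|V|+\eta. \tag{16}$$

*Proof.* We pass to a subsequence realizing the upper limit.

*Step 1. Choice of the bond variables.* We apply lemma 3 to three kinds of functions: $G_x=\theta_xX_x$, $G_x=\sum_{e\ni x}(1-\varphi_e)$, and $G_x=G(x/n,X_x)$ with $G$ in a countable dense set of continuous functions. By lemmas 2(a) and 3 and a diagonal argument, outside a negligible event the number of mixed sites and each of the sums in lemma 3 are $o(n^d)$. Let $\Omega_n$ be the event that this holds and that $N\le Mn^{d-1}$. If $M$ is large, lemma 2(c) gives $P_\beta(\mathcal A_n\cap\Omega_n)\ge e^{-s(R+o(1))}$.

Put $\alpha=\frac12(1-\eta)^2$. Since $\mathrm Ee^{\alpha\beta N}\le2$, there is a value of $\xi$ for which

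$$P^\xi(\mathcal A_n\cap\Omega_n)\ge e^{\alpha\beta N-s(R+o(1))}. \tag{17}$$

Fix this value. Let $\gamma$ be proportional to $e^{-s\eta\|X-1/2\|^2}P^\xi$, so that $P^\xi\le e^{s\eta}\gamma$. This is a measure of the kind described in section 3.1. Its mean is $\frac12$, and

$$Q(\psi)=\beta n\Big(D(\psi)+\mu\sum_x\psi_x^2\Big),\qquad\mu=\eta n^{-2}.$$

*Step 2. Removal of the thermal fluctuations.* We also write $D$ for the matrix of the form $D$ on $A$. No unbroken bond leaves $A$. Let $\Pi$ be the projection onto the singular sites which carry faces; its rank is at most $N$. The difference $(D+\mu)^{-1}-(D+\Pi+\mu)^{-1}$ has rank at most $N$ and norm at most $1/\mu$.

Extend $\hat\psi$ by zero outside $\hat A$. The Green function of the lattice Laplacian with mass term $\mu$ is at most $C\log n$ on the diagonal. By lemma 4(a,b), for $x\in A$,

$$\psi_x^2\le C\log n\Big(\sum_e(\nabla_e\hat\psi)^2+\mu\sum_y\hat\psi_y^2\Big)\le C\log n\ \psi^{T}(D+\Pi+\mu)\psi .$$

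Thus $\mathrm{tr}(D+\mu)^{-1}\le N/\mu+Cn^d\log n\le Cn^{d+1}$, and

$$\int\big\|\mathbf 1_A(X-\tfrac12)\big\|^2d\gamma\le\frac{\mathrm{tr}(D+\mu)^{-1}}{2\beta n^{d+1}}\le\frac C\beta .$$

The set $\mathcal B$ where the integrand is at most $2C/\beta$ has $\gamma$-measure at least $\frac12$. By (8) and (17), there are $X\in\mathcal A_n$, satisfying the conditions of $\Omega_n$, and $X'\in\mathcal B$ such that

$$n^{2-d}D(X-X')+\alpha n^{1-d}N\le R+\eta+o(1). \tag{18}$$

Let $\psi$ be the function $X-X'+\frac12$ on $A$, truncated to $[0,1]$. Then (18) holds with $D(\psi)$, and $\|\mathbf 1_A(\psi-X)\|\to0$.

*Step 3. Passage to the limit.* Let $v_n=\hat\psi$ on $\hat A$ and $v_n=-1$ elsewhere. By lemma 4 there are $O(n^{d-1})$ cuts, and the sum of $(\nabla_ev_n)^2$ over all other bonds is $O(n^{d-2})$. So $v_n$ is bounded in $BV$. A subsequence converges in $L^1$ to some $v\in BV$ with values in $[0,1]\cup\{-1\}$.

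Only $o(n^d)$ bonds in $\hat A$ are not stiff bonds of $A$. After a further extraction, on almost every coordinate line the fraction of these bonds tends to zero and $v_n\to v$ in $L^1$.

On such a line let $p_n=n\nabla v_n$ off the cuts and $p_n=0$ on the cuts. For $\varepsilon>0$ consider

$$\omega_1\int p_n^2\,\mathbf 1_{\text{stiff bonds of }A}+(1-\eta)^2\,(\text{weight of the cuts})+\varepsilon\int p_n^2 . \tag{19}$$

Its integral over the lines, summed over the directions, is at most $R+\eta+C\varepsilon+o(1)$ by (18). By Fatou's lemma, (19) has a finite lower limit on almost every line.

Fix such a line. Take a subsequence which realizes the lower limit, and along which the boundedly many cuts converge to finitely many points. Away from these points the linear interpolation of $v_n$ is bounded in $H^1$. So $v$ is piecewise $H^1$ on the line, and both $p_n$ and its restriction to the stiff bonds of $A$ converge weakly to $v'$.

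At a jump of $v$ to or from $-1$, the cuts converging to that point have weight at least $\frac12$. At a jump between two grey levels they have weight at least $1$, because there is either a cut inside $\hat A$, or an exit from $\hat A$ and a return. Hence the lower limit of (19) is at least $(1-\eta)^2$ times the integrand in (4). Integrating and letting $\varepsilon\to0$, we get $v\in\mathcal V$ and $(1-\eta)^2\mathcal E(v)\le R+\eta$.

By lemma 4(c), the set $A$ converges in measure to $S$, and the set of free sites converges to $V$. Also $\mathbf 1_AX\to\mathbf 1_Su$ in $L^2$. On the free sites the conditions of $\Omega_n$ allow us to replace $X_x$ by a uniform variable. This gives the first two limits in (16).

Finally, all but $o(n^d)$ sites are free or have only stiff bonds. At free sites $\varphi_e$ is $1-o(1)$ on average, and on stiff bonds $\varphi_e\le\eta$. This gives the third limit, after one more extraction. $\square$

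The slicing argument of step 3 applies also to a sequence in $\mathcal V$. It shows that $\mathcal E$ is lower semicontinuous and has compact sublevel sets in $L^1$. The map $v\mapsto Y_v$ is continuous and injective. Hence $F_\tau$ attains its minimum, and $I$ is a good rate function.

### 5.2 The lower bound

**Lemma 7.** *Let $v\in\mathcal V$, with $\delta\le u\le1-\delta$ on $S$ for some $\delta>0$. Suppose that $\beta=\beta_c$, or that $\beta\ge\beta_c$ and $V=\emptyset$. Then there are sets $\mathcal A_n$ with $P_\beta(\mathcal A_n)\ge e^{-s(\mathcal E(v)+o(1))}$ on which, uniformly,*

$$L_n\to Y_v,\qquad\langle X,\theta\rangle\to\langle\bar v,g\rangle,\qquad\Phi_1/(dn^d)\to|V|. \tag{20}$$

*Proof.* *Step 1. Discretization.* For $y\in[0,1]^d$ put $v_n(x)=v((x+y)/n)$ and $S_n=\{v_n\ne-1\}$. Let $\partial S_n$ be the set of bonds leaving $S_n$, and put

$$\Sigma_n=\sum_{e\subset S_n}\varphi_e(v_n)+|\partial S_n|.$$

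Every bond contributes at most $1$. If the restriction of $v$ to its segment has no jump, it contributes at most $\kappa\int|v'|^2$ over the segment. By slicing, the average of $\Sigma_n$ over $y$ is at most $n^{d-1}(\mathcal E(v)+\frac12\mathrm{Per}(S))$. The average of $\|v_n-v\|$ tends to zero. So we can choose $y=y_n$ such that $v_n\to v$ in $L^2$ and

$$\Sigma_n\le n^{d-1}\big(\mathcal E(v)+\tfrac12\mathrm{Per}(S)+o(1)\big). \tag{21}$$

*Step 2. Exchange of the phases.* Let $\beta=\beta_c$. By (12) and lemma 3 there is a set $\mathcal G_n$ of images $X'$, of probability at least $\frac13$, with the following properties. Uniformly on $\mathcal G_n$, the measure $L_n(X')$ tends to Lebesgue measure, and

$$\sum_e(1-\varphi_e(X'))=o(n^d),\qquad\sum_{e\in\partial S_n}(1-\varphi_e(X'))=o(n^{d-1}),\qquad\sum_{x\notin S_n}\theta_x\big(X'_x-\tfrac12\big)=o(n^d).$$

Take $X\in\mathcal T_n$ from lemma 5 and $X'\in\mathcal G_n$. For a sign $\sigma=\pm1$ and $t\in[0,n^{-1/20}]$ put

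$$W_x=v_n(x)+t+\sigma(X_x-z_n),\qquad x\in S_n .$$

Define two new images by

$$(\tilde X_x,\tilde X'_x)=\begin{cases}(W_x\bmod1,\ X'_x),&x\in S_n,\\ (X'_x,\ X_x),&x\notin S_n.\end{cases}$$

For fixed $\sigma$ and $t$ the map $(X,X')\mapsto(\tilde X,\tilde X')$ preserves Lebesgue measure.

Outside $O$, the value $W_x$ is within $o(1)$ of $v_n(x)$ and lies in $[\delta/2,1-\delta/2]$. On the bonds in $S_n\setminus O$ we have $\varphi_e(\tilde X)\le2\varphi_e(v_n)+2\varphi_e(X)$. It follows that $\tilde X$ belongs to a set $\mathcal A_n$ on which (20) holds uniformly.

Similarly, $\tilde X'$ belongs to a set $\mathcal A'_n$ on which $L_n$ is uniformly close to the histogram of the picture that equals $z_n$ on $V$ and is evaporated on $S$. Every limit of these pictures has $\mathcal E=\frac12\mathrm{Per}(S)$. So lemma 6, with $\eta\to0$, gives

$$P_\beta(\mathcal A'_n)\le e^{-s(\frac12\mathrm{Per}(S)-o(1))}. \tag{22}$$

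*Step 3. The change of energy.* By concavity of $\varphi$,

$$\tfrac12\varphi((p+q)^2)+\tfrac12\varphi((p-q)^2)\le\varphi(p^2+q^2)\le\varphi(p^2)+\varphi(q^2).$$

So for $e\subset S_n$ the average of $\varphi_e(W)$ over $\sigma$ is at most $\varphi_e(X)+\varphi_e(v_n)$.

Reduction modulo 1 matters only if an integer separates the two values of $W$ on $e$. In that case it adds at most $1-\varphi_e(W)$. There are two possibilities.

- Exactly one end of $e$ lies in $O$. Then $|\nabla_eW|\ge\delta/2$, and the addition is at most $C/n$. There are $o(n^d)$ such bonds.
- Both ends lie in $O$. The fraction of $t$ for which an integer separates the values is at most $Cn^{1/20}|\nabla_eW|$. By (2), $|\nabla_eW|(1-\varphi_e(W))\le Cn^{-1/2}$. There are at most $n^{d-3/5}$ such bonds.

In both cases the total addition, averaged over $t$, is $o(n^{d-1})$.

A bond of $\partial S_n$ has energy at most $2$ in the new pair, and at least $\varphi_e(X')$ in the old pair. All remaining terms are only exchanged between the two images. Therefore the average over $\sigma$ and $t$ of $\Phi_1(\tilde X)+\Phi_1(\tilde X')$ is at most

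$$\Phi_1(X)+\Phi_1(X')+\Sigma_n+o(n^{d-1}).$$

Change variables for each $\sigma$ and $t$, average, and use Jensen's inequality. This yields

$$P_\beta(\mathcal A_n)\,P_\beta(\mathcal A'_n)\ge P_\beta(\mathcal T_n)\,P_\beta(\mathcal G_n)\,e^{-\beta\Sigma_n-o(s)} .$$

Now (21) and (22) give the assertion.

If $V=\emptyset$, then $S_n=\Lambda$. The same calculation for the single map $X\mapsto\tilde X$ gives $P_\beta(\mathcal A_n)\ge P_\beta(\mathcal T_n)e^{-\beta\Sigma_n-o(s)}$ for every $\beta\ge\beta_c$. $\square$

### 5.3 Proof of theorem 2

Let $\tau$ be finite, so that $s/s_c\to1$. Then $\pi_\beta$ is proportional to $e^{-s_c\Psi_n}P_{\beta_c}$, where

$$\Psi_n(X)=\tau_n\frac{\Phi_1(X)}{dn^d}+\lambda\frac\beta{\beta_c}\big(\|X\|^2-2\langle X,\theta\rangle\big).$$

These functions are uniformly bounded. Under (20) they converge to $F_\tau(v)-\mathcal E(v)-\lambda\|g\|^2$. Under (16) the same holds up to an error $|\tau|\eta$.

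Given a closed set $\mathcal C$, split $\{L_n\in\mathcal C\}$ into finitely many parts, on each of which $\Psi_n$ lies in a fixed interval of length $\eta$. Apply lemma 6 to each part and let $\eta\to0$. We get

$$\limsup s_c^{-1}\log\int_{\{L_n\in\mathcal C\}}e^{-s_c\Psi_n}dP_{\beta_c}\le\lambda\|g\|^2-\inf_{Y_v\in\mathcal C}F_\tau(v).$$

Lemma 7 gives the matching lower bound for open sets. The restriction $\delta\le u\le1-\delta$ is removed by replacing $u$ with $\delta+(1-2\delta)u$ and letting $\delta\to0$. Dividing by the total mass proves the theorem for finite $\tau$.

Let $\tau=+\infty$. We argue in the same way with $P_\beta$ in place of $P_{\beta_c}$, with speed $s$, and with $\Psi_n=\lambda(\|X\|^2-2\langle X,\theta\rangle)$. Since $\tau_ns_c/s\to\infty$, (15) shows that $\Phi_1=o(n^d)$ outside a negligible event. By (16), only pictures with $|V|=0$ then enter the upper bound. For these pictures lemma 7 gives the lower bound. $\square$

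## 6 Evaporation

**Theorem 3.** *Let the assumptions of section 2 hold, and let $\tau_n\to-\infty$. Then under $\pi_\beta$ the measure $L_n$ converges in probability to Lebesgue measure on $\mathbb T\times[0,1]$. The a posteriori mean converges in $L^2(\mathbb T)$ to the constant $\frac12$.*

*Proof.* Here $\beta\le\beta_c\le\log n$ and $\pi_\beta\le e^{Cs_c}P_\beta$. Hence the exceptional events of (15) and of lemma 3 have vanishing probability also under $\pi_\beta$.

By (15), $\Phi_1/(dn^d)\to1$. A bond with $\varphi_e\ge1-\zeta$ is necessarily broken, so the fraction of free sites tends to one. Lemma 3 with $G_x=G(x/n,X_x)$ gives the first assertion.

Let $m_x$ be the a posteriori mean of $X_x$. Lemma 3 with $G_x=\mathrm{sign}(m_x-\frac12)X_x$ and bounded convergence give $n^{-d}\sum_x|m_x-\frac12|\to0$. $\square$

**Remark.** Theorem 3 covers every fixed temperature. By (11), it also applies whenever $\beta$ is smaller than the explicit expression in (11) by a fixed positive amount. If $\beta$ is larger by a fixed positive amount, then theorem 2 applies with $\tau=+\infty$.

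## 7 Consequences for the expectation algorithm

The expectation algorithm approximates the a posteriori mean. For $\tau=+\infty$, theorem 2 shows that the $L^2$ distance from a sample to the set of minimizers of $F_\infty$ tends to zero in probability. Indeed, convergence of $L_n(X)$ to $dx\,\delta_{u(x)}$ means convergence of $X$ to $u$ in $L^2$. If the minimizer is unique, the mean converges to it as well, with all its edges. Both coefficients of the functional keep their zero temperature values on the whole cold side of the window. So cooling beyond the window does not change the limit problem, while stopping before it loses the picture entirely.

Inside the window the two phases can occur in one picture. Let $g=0$ on $\{0\le x_1<\frac12\}$ and $g=\frac12$ elsewhere, and let $\tau=-\lambda/5$. Pictures with $|V|=0$ or $|V|=1$ have $F_\tau\ge0$. The picture which is black on the first half and evaporated on the second has $F_\tau=1-7\lambda/120$. Hence for $\lambda>120/7$ every minimizer has $0<|V|<1$.

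The simulations of [1] use the grey range $256$ and a potential of width $10$, which corresponds to $\kappa n=25.6^2$. Their noise parameter $\sigma$ corresponds to $\beta=4/\sigma^2$. Equation (14) without its error term has the larger root $\beta\approx1.8$, that is $\sigma\approx1.5$. The expectation runs in [1], at $\sigma=1$ and $\sigma=0.5$, lie on the cold side of this value. The annealing runs start at $\sigma=10$ and pass through it. This comparison is only indicative, since our theorems are asymptotic and assume periodic boundary conditions.
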